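# Worst-case regions of attraction under lossless quadratic nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a Hurwitz $n\times n$ matrix with transient growth. We estimate from both sides the radius of the largest ball which $\dot x=Ax+\phi(t,x)$ attracts to the origin for every energy-conserving, possibly time-varying, nonlinearity with $|\phi(t,x)|\le|x|^2$. Energy conservation acts like a uniform damping $\mu$, which can be read off the resolvent. Let $P_\mu$ solve the Lyapunov equation of $A-\mu I$. For complex states the radius lies between absolute multiples of $1/\|P_\mu\|$ and $\sqrt n/\|P_\mu\|$, and both orders are attained. For real states the estimate holds with $n\log(2+\|A\|/\mu)$ in place of $\sqrt n$.

For complex signals and without the energy constraint, we prove the corresponding estimate for input-output systems. In that setting, controllers of plant order $n$ computed by semidefinite programming approach, within a factor $72n$, the best radius of linear time-invariant controllers of any finite order. Minimizing the Kreiss constant, in contrast, can miss the best radius by an arbitrarily large factor.

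## 1. Introduction

When the Hurwitz matrix $A$ is far from normal, the origin of
$$\dot x=Ax+\phi(t,x),\qquad |\phi(t,x)|\le |x|^2, \tag{1}$$
can have a very small region of attraction. Every quadratic nonlinearity satisfies the bound in (1) after scaling $x$. In the Lorenz system and in Galerkin models of incompressible flow, $\phi$ is also *lossless*: $\operatorname{Re}x^*\phi(t,x)=0$. The size of the smallest perturbation which fails to decay is then called the transition threshold.

Trefethen, Trefethen, Reddy and Driscoll [15] predicted this threshold for a two-dimensional model by a bootstrapping heuristic. Further models are compared in [3]. Rigorous lower bounds come from resolvent estimates [8] and from quadratic constraints [6, 9, 14], and the computations in [6] show that the latter can be conservative.

For feedback design, Apkarian and Noll [1, 2] propose to enlarge the region of attraction by minimizing the Kreiss system norm
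$$\mathcal K(G)=\sup_{\operatorname{Re}s>0}\operatorname{Re}(s)\,\|G(s)\|$$
of the linearized closed loop. They prove that $\mathcal K(G)$ gives the peak of the linear transient within a factor $en$. The link to nonlinear stability remains a heuristic, to be certified afterwards for each design.

We ask which quantity of the linear system governs the region of attraction in the worst case over $\phi$. There are three answers.

- Without the lossless constraint it is the $L^1\to L^2$ system norm. For complex signals the classical Lyapunov estimate is exact within a factor $36\sqrt n$ (Theorem 1).
- With the lossless constraint it is the same norm for the shifted matrix $A-\mu I$, where $\mu$ maximizes an explicit concave function. This is the main result (Theorem 2). The gap has optimal order $\sqrt n$ for complex states and is $O(n\log(2+\|A\|/\mu))$ for real ones.
- In the setting of Theorem 1, a convex design of plant order approaches the optimal radius within a factor $72n$, whatever the order of the competing linear controller (Theorem 3).

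The worst case is always taken over time-varying nonlinearities. This is the class covered by certificates which use only the size bound and losslessness. A particular $\phi$ may have a much larger region of attraction.

Section 2 treats unconstrained nonlinearities. Section 3 states the main theorem, which is proved in Sections 4 and 5. Section 6 gives examples and Section 7 addresses synthesis. Real states are handled in the Appendix.

## Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_2$ for the $L^2$- or $H_2$-norm. Orthogonality of states refers to the real inner product $\langle x,y\rangle=\operatorname{Re}x^*y$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, which we do not optimize. Signals are complex unless stated otherwise.

## 2. Guaranteed radius of attraction

Let $G(s)=C(sI-A)^{-1}B\ne0$ with $A$ Hurwitz of size $n$. A trajectory of
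$$\dot x=Ax+Bw,\qquad z=Cx$$
is *admissible* if $w$ is measurable and $|w|\le|z|^2$ almost everywhere. Let $\rho(G)$ be the supremum of all $r$ such that no admissible trajectory with $x(0)=B\eta$, $|\eta|<r$, blows up or fails to tend to $0$. For $B=C=I$ we write $\rho(A)$.

With $A^*Q+QA+C^*C=0$, the $L^1\to L^2$ norm of $G$ is
$$\mathcal M_2(G)=\max_{|\eta|=1}\|Ce^{At}B\eta\|_2=\|B^*QB\|^{1/2}.$$

Upper bounds on $\rho$ come from the test function method of blow-up theory; see [10].

**Lemma 1.** *Let $|\eta|=1$, $g(t)=Ce^{At}B\eta$, $\xi\in L^2(0,\infty)$, and $\psi(t)=\int_t^\infty g(\tau-t)^*\xi(\tau)\,d\tau$. If $\psi\ne0$ almost everywhere, then*
$$\rho(G)\,|\psi(0)|\le\frac14\int_0^\infty\frac{|\xi|^2}{|\psi|}\,dt .$$

**Proof.** The function $\Psi(t)=\int_t^\infty e^{A^*(\tau-t)}C^*\xi(\tau)\,d\tau$ is bounded. With $w=|z|^2\eta\,\psi/|\psi|$,
$$\frac d{dt}\langle\Psi,x\rangle=-\langle\xi,z\rangle+|\psi||z|^2\ge-\frac{|\xi|^2}{4|\psi|}.$$
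For $r<\rho(G)$, start at $re^{i\theta}B\eta$, with $\theta$ chosen so that $\langle\Psi(0),x(0)\rangle=r|\psi(0)|$. Since $x(t)\to0$, integration gives the claim. ∎

**Theorem 1.** *For complex signals,*
$$\frac1{2\,\mathcal M_2(G)^2}\le\rho(G)\le\frac{18\sqrt n}{\mathcal M_2(G)^2}.$$

**Proof.** Put $h=\mathcal M_2(G)$. The lower bound is the classical Lyapunov argument [7]. The function $V=\langle x,Qx\rangle$ satisfies $\dot V\le(2h\sqrt V-1)|z|^2$. If $|\eta|<1/(2h^2)$, the first factor starts negative and decreases. Hence $z\in L^2$, $w\in L^1$ and $x\to0$.

For the upper bound we choose a random $\xi$ in Lemma 1. Take a unit $\eta$ with $\|g\|_2=h$ and put $v(t)=\int_t^\infty|g|^2$. For $k\ge1$ define $T_k$ by $v(T_k)=2^{-k}h^2$. Let $t_0=0$, $t_k=T_1+\dots+T_k$ and $I_k=[t_k,t_{k+1})$.

The free responses $Ce^{At}x$ form a subspace $\mathcal E\subset L^2$ of dimension $d\le n$, with orthonormal basis $(e_j)$. Let $f_1,f_2,\dots$ be independent copies of $d^{-1/2}\sum_j\zeta_je_j$, where the $\zeta_j$ are independent standard complex Gaussians. Set
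$$\xi=g/h\ \text{ on }I_0,\qquad \xi(t)=2^{-k}f_k(t-t_k)\ \text{ on }I_k\quad(k\ge1).$$
Then $\mathbb E\int_{I_k}|\xi|^2\le4^{-k}$ and $\mathbb E\,\psi(0)=h/2$.

Fix $t\in I_{k-1}$, and put $u=t_k-t\le T_k$ and $g_u=g(u+\cdot)\in\mathcal E$. The contribution of $f_k$ to $\psi(t)$ is a circular Gaussian, independent of the other contributions and of $\xi(t)$. Its standard deviation is $2^{-k}d^{-1/2}$ times the norm of the projection of $1_{[0,T_{k+1}]}g_u$ onto $\mathcal E$. Pairing with $g_u$ shows that this norm is at least
$$\frac{v(u)-v(u+T_{k+1})}{\sqrt{v(u)}}\ge\frac{\sqrt{v(u)}}2\ge\frac{2^{-k/2}h}{2}.$$
A standard complex Gaussian satisfies $\mathbb E|a+\zeta|^{-1}\le\sqrt\pi$ for every $a\in\mathbb C$. Therefore
$$\mathbb E\int_0^\infty\frac{|\xi|^2}{|\psi|}\,dt\le\sum_{k\ge1}4^{1-k}\,\frac{2\sqrt{\pi n}\;2^{3k/2}}{h}\le\frac{36\sqrt n}h .$$
Taking expectations in Lemma 1 completes the proof. ∎

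## 3. Lossless nonlinearities

Now let $B=C=I$. An admissible trajectory is *lossless* if $\langle x,w\rangle=0$ almost everywhere. Such trajectories cannot blow up. Each solves (1) for a lossless quadratic map with time-dependent coefficients,
$$\phi(t,x)=|x|^2u(t)-\langle u(t),x\rangle x,\qquad|u(t)|\le1, \tag{2}$$
as one sees by taking $u=w/|x|^2$.

A state is *safe* if all lossless trajectories starting there tend to $0$. Let $\rho_{\rm L}(A)$ be the radius of the largest open ball of safe states centered at $0$. For real $A$, define $\rho_{\rm L}^{\mathbb R}(A)$ in the same way using real trajectories. Thus $\rho\le\rho_{\rm L}\le\rho^{\mathbb R}_{\rm L}$.

Put $f(x)=\langle x,Ax\rangle/|x|^2$. We assume that $f$ takes a positive value, that is, $A$ has transient growth. Otherwise $|x|$ never increases along lossless trajectories. For $\sigma\ge0$ let
$$r(\sigma)=\min_{\omega\in\mathbb R}\|((\sigma+i\omega)I-A)^{-1}\|^{-1}.$$
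This function is positive, $1$-Lipschitz and, by the maximum principle, nondecreasing. Expanding the square gives
$$m(\sigma):=r(\sigma)^2-\sigma^2=\min_{\omega\in\mathbb R,\ |x|=1}\big\{|(i\omega I-A)x|^2-2\sigma f(x)\big\}. \tag{3}$$
So $m$ is concave and tends to $-\infty$. Let $\lambda\ge0$ be a maximizer, and put
$$\mu=\sqrt{m(\lambda)}>0,\qquad\gamma=r(\lambda)=\sqrt{\lambda^2+\mu^2}.$$
The Kreiss constant $\sup_\sigma\sigma/r(\sigma)$ measures how far $r(\sigma)$ falls below $\sigma$. The number $\mu$ measures how far it rises above $\sigma$.

For $\nu\ge0$ let $P_\nu$ solve $(A-\nu I)^*P_\nu+P_\nu(A-\nu I)=-I$.

**Theorem 2.** *Let $A$ be Hurwitz of size $n$, and suppose $A+A^*$ has a positive eigenvalue.*

(a) *For complex states,*
$$\frac1{\|P_\mu\|}\lesssim\rho_{\rm L}(A)\lesssim\rho(A-\mu I)\lesssim\frac{\sqrt n}{\|P_\mu\|}.$$
*The orders of both outer bounds are attained by $\rho_{\rm L}$.*

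(b) *If $A$ is real and $\ell=\log(2+\|A\|/\mu)$, then*
$$\frac1{\|P_\mu\|}\lesssim\rho_{\rm L}^{\mathbb R}(A)\lesssim\frac{n\,\ell}{\|P_\mu\|}.$$

We record two elementary facts.

**Lemma 2.** *We have $r(\sigma)\ge\mu$ for $\sigma\ge\mu$, and $\|P_\mu\|\ge1/(4\mu)$.*

**Proof.** On $[0,\lambda]$ concavity gives $m\ge0$, so $r(\sigma)\ge\sigma$. For $\sigma\ge\lambda$ we have $r(\sigma)\ge\gamma\ge\mu$. Next, $r(0)\le\mu$ gives $r(3\mu)\le4\mu$. The Cauchy–Schwarz inequality in the Laplace integral gives $r(3\mu)^{-2}\le\|P_\mu\|/(4\mu)$. ∎

In particular $\ell\le\log(2+4\|A\|\|P_\mu\|)$. So Theorem 2 identifies worst-case threshold exponents exactly.

**Corollary 1.** *Along a bounded family of real matrices of fixed size which satisfy the hypotheses of Theorem 2 and have $\|P_\mu\|\to\infty$, we have $\rho_{\rm L}^{\mathbb R}=\|P_\mu\|^{-1+o(1)}$.*

## Organization of the proof

- **Section 4** proves the lower bounds by using two Lyapunov functions in succession.
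- **Section 5** proves $\rho_{\rm L}(A)\lesssim\rho(A-\mu I)$. The last inequality in (a) is Theorem 1.
- **Section 6** shows attainment.
- **The Appendix** proves the upper bound in (b), using a norm estimate from Section 7.

## 4. The lower estimate

We use the following result of Willems [17] for $\dot x=Ax+w$ with unconstrained input. Let $\mathsf q(x,w)=|w|^2+2\alpha\langle x,w\rangle-\beta|x|^2$. Suppose the available storage
$$V(x_0)=\sup_{T\ge0,\,w}\Big(-\int_0^T\mathsf q\,dt\Big)$$
is finite for all $x_0$. Then $V(x)=\langle x,Px\rangle$ with $P\succeq0$, real if $A$ is real, and
$$\mathcal R:=A^*P+PA+E^2+\beta I\preceq0,\qquad E:=P-\alpha I. \tag{4}$$
By expansion, along every trajectory,
$$\dot V=\mathsf q(x,w)-|w-Ex|^2+\langle x,\mathcal Rx\rangle. \tag{5}$$

Write $\mathsf q_0=|w+\lambda x|^2-\gamma^2|x|^2$ for the form with $(\alpha,\beta)=(\lambda,\mu^2)$. Since $\dot x=(A-\lambda I)x+(w+\lambda x)$, and the resolvent of $A-\lambda I$ has $H_\infty$-norm $1/\gamma$,
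$$\int_0^T\mathsf q_0\,dt\ge0\qquad\text{whenever }x(0)=0. \tag{6}$$
Every state is reachable, so the storage for $\mathsf q_0$ is finite. The resulting inequality (4) is a quadratic constraint certificate of the type used in [6, 9], with multiplier $\lambda$. We first show that a constant loss in $(\alpha,\beta)$ gives control of the size of $P$.

**Lemma 3.** *Let $\kappa=1/200$. For $(\alpha,\beta)=(\kappa\lambda,\kappa\mu^2)$, inequality (4) has a solution with $0\prec P\preceq\gamma^2P_\gamma$.*

**Proof.** Take any trajectory on $[0,T]$. Put $\chi(t)=\min(1,\gamma t)$ and $J=[0,\min(T,1/\gamma)]$. Then $\chi x$ is a trajectory from $0$ with input $\chi w+\dot\chi x$, and it agrees with $x$ outside $J$. On $J$,
$$\mathsf q_0(x,w)-\mathsf q_0(\chi x,\chi w+\dot\chi x)\ge-\gamma^2|x|^2-(|w|+2\gamma|x|)^2\ge-2|w|^2-9\gamma^2|x|^2 .$$
Since $r(\gamma)\ge r(\lambda)=\gamma$,
$$\|x\|_{L^2(J)}\le e\,\|e^{-\gamma t}x\|_{L^2(J)}\le e\big(\langle x_0,P_\gamma x_0\rangle^{1/2}+\|w\|_2/\gamma\big).$$
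Applying (6) to $\chi x$ and using $18e^2<134$, we get
$$\int_0^T(\mathsf q_0+199|w|^2)\,dt\ge-200\,\gamma^2\langle x_0,P_\gamma x_0\rangle .$$
After division by $200$, this bounds the available storage by $\gamma^2\langle x_0,P_\gamma x_0\rangle$. Finally $P\succ0$, because $A^*P+PA\prec0$. ∎

**Proposition 1.** $\rho_{\rm L}(A)\gtrsim1/\|P_\mu\|$.

**Proof.** Let $P,E,V$ be as in Lemma 3. Put $H=\|P_\mu\|$ and $c=\kappa^2/16$. Note that $P_\gamma\preceq P_\mu$.

*Step 1: the set $\Omega=\{V<c^2\gamma\mu/H\}$ is safe.* On $\Omega$ we have $|Px|^2\le\gamma^2HV\le c^2\gamma^4$, and $V\le c\gamma\mu^2$ by Lemma 2. By (4),
$$\dot V\le-\kappa\mu^2|x|^2-|Ex|^2+2\langle Px,w\rangle,$$
where $2\langle Px,w\rangle\le2c\gamma^2|x|^2$. We claim that $\dot V\le-\frac\kappa2\mu^2|x|^2$ along lossless trajectories in $\Omega$. There are three cases.

- If $\lambda\le\mu$, then $2c\gamma^2\le\kappa\mu^2/2$.
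- If $\lambda>\mu$ and $|Ex|\ge\kappa\lambda|x|/2$, then $2c\gamma^2|x|^2\le|Ex|^2$.
- If $\lambda>\mu$ and $|Ex|<\kappa\lambda|x|/2$, then $V\ge\kappa\lambda|x|^2/2$, whence $|x|^2\le\kappa\mu^2/2$. Losslessness gives $2\langle Px,w\rangle=2\langle Ex,w\rangle\le|Ex|^2+|x|^4$.

The claim follows in each case, so $\Omega$ is invariant and safe.

*Step 2: trajectories with $|x(0)|<c/(3H)$ enter $\Omega$.* Put $U_\nu=\langle x,P_\nu x\rangle$ and $Z=3U_\mu-U_\gamma$. Then $2U_\mu\le Z\le3U_\mu$ and $Z(0)<c^2/(3H)$. We have
$$\dot U_\nu=2\nu U_\nu-|x|^2+2\langle P_\nu x,w\rangle.$$
While $Z<c^2/(3H)$, we have $|P_\nu x|^2\le HU_\mu\le1/16$ for $\nu=\mu,\gamma$. Hence
$$\dot Z\le3\big(2\mu U_\mu-\tfrac12|x|^2\big)-\big(2\gamma U_\gamma-\tfrac32|x|^2\big)\le3\mu Z-2\gamma U_\gamma .$$
If also $x\notin\Omega$, then $\gamma^2U_\gamma\ge V\ge3\gamma\mu Z$, so $\dot Z\le-3\mu Z$. Thus $Z$ decreases exponentially until $x$ enters $\Omega$, which is a neighborhood of $0$. ∎

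## 5. The upper estimate

### 5.1. Sustained motion at amplitude $\mu$

An *$\varepsilon$-orbit* of $A$ is a locally Lipschitz curve $p:\mathbb R\to\mathbb C^n\setminus\{0\}$ such that
$$|\dot p-Ap|\le\varepsilon|p|,\qquad\inf_{t_1<t_2}\int_{t_1}^{t_2}f(p)\,dt>-\infty .$$
The second condition says that steering along the directions of $p$ causes no lasting loss of energy.

**Lemma 4.** *$A$ has an $O(\mu)$-orbit with $1/2\le|p|\le2$.*

**Proof.** Let $P,E,\mathcal R$ now be given by (4) for the form $\mathsf q_0$. Let $(\omega,x)$ be a minimizer in (3) at $\sigma=\lambda$. Along the trajectory $e^{i\omega t}x$, both $\dot V$ and $\mathsf q_0$ vanish. So (5) and (3) give
$$(A+E)x=i\omega x,\qquad\mathcal Rx=0,\qquad|Ex|^2=\mu^2+2\lambda f(x). \tag{7}$$

The right and left derivatives of $m$ are the minimum and maximum of $-2f(x)$ over the minimizers. Hence some minimizer $(\omega_1,x_1)$ has $f(x_1)\ge0$. If $\lambda>0$, some minimizer $(\omega_0,x_0)$ has $f(x_0)\le0$, and so $|Ex_0|\le\mu$.

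Put $\beta_1=|Ex_1|$, and let $M\ge200$ be an absolute constant fixed below. If $\beta_1\le M^2\mu$, take $p=e^{i\omega_1t}x_1$.

Suppose $\beta_1>M^2\mu$. From (7) and $f(x_1)\le\beta_1$ we get $2\lambda\ge(M^2-1)\mu$, so $x_0$ exists. Put $p_j=e^{i\omega_jt}x_j$. With the Appendix in mind, we use only that these curves lie in $\ker\mathcal R$ and satisfy
$$\begin{aligned}&10^{-2}\le|p_0|\le1,\quad|Ep_0|\le\mu,\quad|\dot p_0-(A+E)p_0|\le100\mu,\\&|p_1|\le1,\quad|Ep_1|\le\beta_1,\quad\dot p_1=(A+E)p_1,\\&|Ep_1|^2\text{ is periodic with mean at least }\beta_1^2/2 .\end{aligned} \tag{8}$$
Let $p=p_0+(M\mu/\beta_1)p_1$ and $u=p/|p|$. In the rest of the proof, implicit constants do not depend on $M$. We have
$$|p-p_0|\le1/M,\qquad|\dot p-Ap|\lesssim M\mu|p|,\qquad|\langle p,Ep\rangle|\le3\mu .$$
So $d:=\langle u,Eu\rangle=O(\mu)$, and $\lambda+d\in[\lambda/2,2\lambda]$ for large $M$.

Let $\dot F=f(p)$, and let $v$ be the component of $(\dot p-Ap)/|p|$ orthogonal to $u$. Then $v=Eu+O(\mu)$. The curve $X=e^Fu$ solves $\dot X=AX+e^Fv$, and $V(X)=e^{2F}(\lambda+d)$. By (5),
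$$\frac d{dt}\big(2F+\log(\lambda+d)\big)=\frac{|v|^2-|v-Eu|^2-\mu^2}{\lambda+d}\ge\frac{|Eu|^2-O(\mu^2)}{4\lambda}.$$
Moreover
$$|Eu|^2\ge\tfrac18(M\mu/\beta_1)^2|Ep_1|^2-\mu^2/4,$$
and the right side is periodic with mean at least $(M^2/16-1/4)\mu^2$. For $M$ large enough, $F(t_2)-F(t_1)$ is therefore bounded below over $t_1<t_2$. ∎

The matrices $A$ and $A^*$ have the same $r$, $f$ and $\mu$. An orbit of $A^*$ makes a whole half-space unsafe.

**Lemma 5.** *Let $p$ be an $\varepsilon$-orbit of $A^*$. For a suitable $t_0$, put $q(t)=p(t_0-t)/|p(t_0)|$. Then no state with $\langle q(0),x\rangle\ge2\varepsilon$ is safe. For real $A$ and $p$, this also holds within the class of real trajectories.*

**Proof.** Choose $t_0$ such that $\int_0^tf(q)\ge-\log2$ for all $t\ge0$. This is possible by starting where $t\mapsto\int_0^tf(p(-\tau))\,d\tau$ is within $\log2$ of its infimum on $[0,\infty)$.

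Let $u=q/|q|$. Then $\dot u=-A^*u+f(q)u+v$ with $v\perp u$ and $|v|\le\varepsilon$. The feedback $w=\langle u,x\rangle v-\langle v,x\rangle u$ satisfies $w\perp x$ and $|w|\le\varepsilon|x|$. It gives
$$\frac d{dt}\langle u,x\rangle=f(q)\langle u,x\rangle .$$
Hence $|x(t)|\ge\varepsilon$ for all $t\ge0$. The trajectory is therefore admissible and does not converge. ∎

### 5.2. Comparison with the damped system

We need a lossless analogue of Lemma 1. Let $\psi$ be an absolutely continuous curve in state space, nonzero almost everywhere, and put $\xi=\dot\psi+A^*\psi$. Apply the nonlinearity (2) with $u=\psi/|\psi|$. Let $y=\langle\psi,x\rangle$ and $x^\perp=x-\langle u,x\rangle u$. Then
$$\dot y=ay+\langle\xi,x^\perp\rangle+|\psi||x^\perp|^2\ge ay-\frac{|\xi|^2}{4|\psi|},\qquad a:=\frac{\langle\xi,\psi\rangle}{|\psi|^2}. \tag{9}$$

**Lemma 6.** *There is an absolute constant $L\ge1$ with the following property. If an admissible trajectory satisfies $\int_0^T|x|^2dt\ge\mu$ for some $T\le1/\mu$, then $Lx(0)$ is not safe.*

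**Proof.** For $\tau\in[0,T]$ solve backwards
$$-\dot\psi=A^*\psi+2(1+|\psi|)x,\qquad\psi(\tau)=0.$$
By continuity we can fix $\tau$ such that $\int_0^\tau(1+|\psi|)|x|^2dt=\mu$. Since
$$\frac d{dt}\langle\psi,x\rangle\le-(1+|\psi|)|x|^2,$$
we have $\langle\psi(0),x(0)\rangle\ge\mu$.

Take $q$ from Lemmas 4 and 5, so that $1/4\le|q|\le4$ and $|\dot q+A^*q|\lesssim\mu$. For $\zeta$ uniformly distributed in the unit disc, put
$$\psi_\zeta(t)=\psi(t)+\zeta q(t-\tau),\qquad\xi_\zeta=\dot\psi_\zeta+A^*\psi_\zeta .$$
At each time $|\psi_\zeta|\ge|\zeta-\zeta_0|/4$ for some $\zeta_0\in\mathbb C$, and $|\psi_\zeta|\ge|\psi|/2$ if $|\psi|\ge8$. Thus $\mathbb E|\psi_\zeta|^{-1}\lesssim(1+|\psi|)^{-1}$. Also $|\xi_\zeta|\lesssim(1+|\psi|)|x|+\mu$. Consequently
$$\mathbb E\int_0^\tau\frac{|\xi_\zeta|^2+\mu^2}{|\psi_\zeta|}\,dt\lesssim\mu .$$
Choose $\zeta$ with $\langle\zeta q(-\tau),x(0)\rangle\ge0$ for which this integral is at most $c_1\mu$, with $c_1$ absolute.

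Apply (9) with $\psi_\zeta$ to the lossless trajectory $X$ starting at $Lx(0)$. Here $y(0)\ge L\mu$ and $\int_0^\tau|a|\le\int_0^\tau|\xi_\zeta|/|\psi_\zeta|\le c_1/2$. Therefore
$$|q(0)^*X(\tau)|\ge y(\tau)\ge\big(e^{-c_1/2}L-e^{c_1/2}c_1/4\big)\mu .$$
Safety is invariant under multiplication by unimodular scalars. For large $L$, Lemma 5 shows that $X(\tau)$ is not safe. Hence neither is $X(0)$. ∎

**Proposition 2.** $\rho_{\rm L}(A)\le3L\,\rho(A-\mu I)$.

**Proof.** Let $\dot x=(A-\mu I)x+w$ with $|w|\le|x|^2$ and $0<|x(0)|<\rho_{\rm L}(A)/(3L)$. Then $x$ never vanishes. Define
$$\theta(0)=3,\qquad\dot\theta/\theta=\mu-\langle x,w\rangle/|x|^2\ge\mu-|x| .$$
The curve $X=\theta x$ solves $\dot X=AX+\theta w^\perp$, where $w^\perp$ is the component of $w$ orthogonal to $x$.

Suppose $\theta\ge1$ on $[0,T]$. There $X$ and $LX$ are lossless admissible trajectories. Since $LX(0)$ is safe, so is every $LX(t)$. By Lemma 6, $\int_J|X|^2<\mu$ on each subinterval $J$ of length at most $1/\mu$, and hence $\int_J|x|\le1$. Thus $\int_0^T|x|\le\mu T+1$, which gives $\theta(T)\ge3/e>1$.

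So $\theta$ never reaches $1$. It follows that $|x|\le|X|$ throughout, that $x$ does not blow up, and that $x\to0$. ∎

## 6. Attainment of the bounds and examples

**Example 1.** Let $A=\begin{bmatrix}-1/R&1\\0&-1/R\end{bmatrix}$ with $R$ large. Since $r(\sigma)\le(\sigma+1/R)^2$, we have $m(4R^{-2})<0$. Concavity gives $\mu\le4R^{-2}$. Hence $\|P_\mu\|\asymp R^3$ and $\rho_{\rm L}\asymp R^{-3}$. This is the exponent predicted in [15], and the lower bound in Theorem 2 is attained.

**Example 2.** The factor $\sqrt n$ is needed in Theorems 1 and 2. Let
$$A_0=\operatorname{diag}(-1-2\pi ik)_{k=1}^n,\qquad b=n^{-1/2}(1,\dots,1)^T,$$
and put $A=DA_0D^{-1}$ with $D=I-(1-n^{-1/2})bb^*$. Along an admissible trajectory, $y=D^{-1}x$ satisfies
$$\dot y=A_0y+w+(\sqrt n-1)bb^*w,\qquad|w|\le|y|^2 .$$
Bessel's inequality on successive unit intervals shows that the $L^\infty$-gain from $w$ to $y$ is at most $1+\sum_{j\ge0}e^{-j}<3$. If $|x(0)|<1/(12\sqrt n)$, then $|y|<1/6$ for all time. Also $\limsup|y|\le3(\limsup|y|)^2$, so $y\to0$. Hence $\rho_{\rm L}\ge\rho\ge1/(12\sqrt n)$.

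Next, $D^{-1}b=\sqrt n\,b$ and $|Dv|^2\ge|v|^2-|b^*v|^2$. With $a_k=(\sigma+1+2\pi ik)^{-1}$, this gives
$$r(\sigma)^{-2}\ge\sum_{k\le n}|a_k|^2-\frac1n\Big|\sum_{k\le n}a_k\Big|^2 .$$
For fixed $\sigma\ge1$, the right side tends to a limit $\gtrsim1/\sigma$ as $n\to\infty$. So $r(\sigma_0)<\sigma_0$ for an absolute $\sigma_0$ and all large $n$. Thus $A$ has transient growth, and $\mu\le\sigma_0$ by concavity.

Finally, $b^*e^{A_0t}b\to0$ for almost every $t$. For large $n$, therefore,
$$\|P_0\|\ge\|P_\mu\|\ge n\int_0^\infty e^{-2\sigma_0t}\big(e^{-2t}-|b^*e^{A_0t}b|^2\big)dt\gtrsim n .$$
Hence $\rho\gtrsim\sqrt n/\|P_0\|$ and $\rho_{\rm L}\gtrsim\sqrt n/\|P_\mu\|$. This completes the proof of Theorem 2(a).

**Example 3.** Losslessness can change the exponent. Let $J_a=\begin{bmatrix}-1&a\\0&-1\end{bmatrix}$ and $A=\operatorname{diag}(-\delta,J_3)$ with $\delta\to0$. Here $m$ is the minimum of $\delta^2+2\delta\sigma$ and a fixed function which is positive near $0$ and eventually negative. So $\mu\asymp\sqrt\delta$, and
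$$\rho(A)\asymp\delta,\qquad\rho_{\rm L}(A)\asymp\sqrt\delta .$$

**Example 4.** For large $k$, consider the tunable family
$$A_\theta=\operatorname{diag}\big(J_{3+(1-\theta)k},\;k^4J_{\theta k^2}\big),\qquad0\le\theta\le1 .$$
Its spectrum does not depend on $\theta$. Its Kreiss constant has order $\max\{1+(1-\theta)k,\ \theta k^2\}$, so every minimizer has $\theta=O(1/k)$. There the first block gives $\rho_{\rm L}\lesssim k^{-2}$, by Example 1 and the scaling $\rho_{\rm L}(aA)=a\rho_{\rm L}(A)$.

At $\theta=1$, however, $\|P_0\|\asymp1$ and $\rho_{\rm L}\ge\rho\gtrsim1$. Kreiss minimization therefore loses a factor of order at least $k^2$, in dimension four.

## 7. Radius maximization in closed loop

Consider a real plant of order $n$,
$$\dot x=Ax+Bw+B_uu,\qquad z=Cx,\qquad y=C_yx,$$
with $(A,B_u)$ stabilizable and $(C_y,A)$ detectable. For a proper, real-rational, internally stabilizing controller $u=Ky$, let $T_K$ be the closed-loop channel $w\to z$.

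Theorem 1 suggests minimizing $\mathcal M_2(T_K)$, but its upper bound deteriorates with the order of $K$. To remove this dependence, we use a Kreiss-type norm with a different weight,
$$\mathcal K_2(G)=\sup_{\operatorname{Re}s>0}\sqrt{\operatorname{Re}s}\,\|G(s)\|.$$
It is known from Weiss's admissibility condition [16]. In Lemma 1, take $\xi=e^{-\bar st}\zeta$, where $\eta,\zeta$ are leading right and left singular vectors of $G(s)$. This gives
$$\rho(G)\le\frac1{4\,\mathcal K_2(G)^2}. \tag{10}$$

### 7.1. A norm estimate

The next lemma is a dual form of a Bernstein-type inequality for rational functions. Its proof, by Green's formula and Hardy's inequality, follows Dyn'kin [5]; see also [4]. What matters here is that the degree of $T$ does not appear.

**Lemma 7.** *Let $T,F$ be stable, strictly proper, rational vector functions, and suppose the entries of $F$ have a common Hurwitz denominator $\chi$ of degree $N$. Then their $H_2$ inner product satisfies*
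$$|(T,F)|\le6\sqrt{2N}\,\mathcal K_2(T)\,\|F\|_2 .$$
*In particular, $\mathcal M_2(G)^2\le72n\,\mathcal K_2(G)^2$ for systems of order $n$.*

**Proof.** Put $b(s)=\overline{\chi(-\bar s)}/\chi(s)$ and $\tilde F(s)=b(s)F(-\bar s)^*$. Then $b$ is a Blaschke product of degree $N$, and $\tilde F\in H_2$ with $\|\tilde F\|_2=\|F\|_2$.

The function $\Phi=\bar b\,(3-2|b|)$ equals $1/b$ on the imaginary axis, and $\bar\partial\Phi=3(1-|b|)\overline{b'}$. Green's formula on the half-plane $\sigma=\operatorname{Re}s>0$ gives
$$(T,F)=\frac1{2\pi}\int\tilde FT\Phi\,d\omega=-\frac3\pi\iint\tilde FT\,(1-|b|)\,\overline{b'}\,d\sigma\,d\omega .$$
Hardy's inequality in $\sigma$ and the area formula give
$$\iint\frac{(1-|b|)^2}{\sigma^2}\le4\iint|b'|^2=4\pi N .$$
By Plancherel's theorem, $\iint\sigma|Y'|^2=\frac\pi2\|Y\|_2^2$ for $Y\in H_2$. Since $\tilde Fb'=(\tilde Fb)'-\tilde F'b$, it follows that
$$\iint\sigma|\tilde Fb'|^2\le2\pi\|F\|_2^2 .$$
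Now use $|T|\le\sigma^{-1/2}\mathcal K_2(T)$ and the Cauchy–Schwarz inequality. For the last assertion take $T=F=G\eta$. ∎

### 7.2. Controllers of arbitrary order

**Theorem 3.** *Let $h_*=\inf_K\mathcal M_2(T_K)$, and let $\rho$ be the radius of Section 2, for complex signals without the lossless constraint. Every stabilizing controller, of any finite order, satisfies*
$$\rho(T_K)\le36n/h_*^2 .$$
*For every $h>h_*$, a semidefinite program yields a stabilizing controller of order $n$ with $\rho(T_K)\ge1/(2h^2)$.*

**Proof.** The norm $\mathcal M_2$ is the generalized $H_2$-norm of the transposed system. Every level $h>h_*$ of that norm is achieved by a controller of order $n$ obtained from linear matrix inequalities [11, 12]. With Theorem 1 this proves the second assertion.

By (10), it remains to show that $h_*\le12\sqrt n\,\mathcal K_2(T_K)$. The norm $\mathcal K_2$ is continuous in $H_2$, by the Cauchy–Schwarz inequality. Since the plant is strictly proper, $K/(1+\tau s)$ stabilizes it for small $\tau$, and the closed loops converge in $H_2$ as $\tau\to0$. So we may assume $K$ strictly proper.

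Fix a real $R\succeq0$ with $\operatorname{Tr}R=1$. For $\delta>0$ consider the regularized plant
$$\dot x=Ax+BR^{1/2}w+\delta v_1+B_uu,\qquad\tilde z=(Cx,\delta x,\delta u),\qquad y=C_yx+\delta v_2 .$$
Let $\tilde T_K$ be its closed loop $(w,v_1,v_2)\to\tilde z$. This regular $H_2$-problem has a strictly proper optimal controller of order $n$ [18]. The optimal closed loop $F$ thus has order at most $2n$.

By the Youla parametrization, the closed loops of strictly proper stabilizing controllers form an affine set. Optimality therefore gives $(\tilde T_K,F)=\|F\|_2^2$. Apply Lemma 7, regarding matrices as vectors with the Frobenius norm:
$$\inf_{K'}\|T_{K'}R^{1/2}\|_2\le\|F\|_2\le12\sqrt n\,\sup_{\operatorname{Re}s>0}\sqrt{\operatorname{Re}s}\,\|\tilde T_K(s)\|_{\rm F}.$$
As $\delta\to0$, $\tilde T_K\to\operatorname{diag}(T_KR^{1/2},0)$ in $H_2$. Since $\|T_K(s)R^{1/2}\|_{\rm F}\le\|T_K(s)\|$, the left side is at most $12\sqrt n\,\mathcal K_2(T_K)$.

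Finally, $\|TR^{1/2}\|_2^2$ is convex in $T$ and linear in $R$, and $R$ ranges over a compact convex set. The minimax theorem [13] gives
$$h_*^2=\inf_{K'}\max_R\|T_{K'}R^{1/2}\|_2^2=\max_R\inf_{K'}\|T_{K'}R^{1/2}\|_2^2\le144n\,\mathcal K_2(T_K)^2. \qquad ∎$$

## 8. Conclusion

Against time-varying quadratic nonlinearities, the guaranteed radius of attraction is governed by the energy of the linear transient rather than by its peak. Losslessness discounts this energy at the rate $\mu$. One scalar concave maximization and one Lyapunov equation therefore give the worst-case threshold, within the factors of Theorem 2.

Theorem 2 applies to closed loops with static feedback. Its extension to dynamic controllers, whose states are not driven by the nonlinearity, is left open. We also do not know whether the factors $n\ell$ in Theorem 2(b) and $n$ in Theorem 3 can be reduced to $\sqrt n$.

## Appendix. Real states

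Let $A$ be real. Multiplying by a phase, we write unit vectors of $\mathbb C^n$ as $b=b_1+ib_2$ with real $b_1\perp b_2$ and $|b_1|\ge|b_2|$. A bar denotes the mean over a period.

**Lemma 8.** *If $\varepsilon\ge\mu$, $\sigma\ge6\varepsilon$ and $r(\sigma)\le\varepsilon$, then $\rho^{\mathbb R}_{\rm L}(A)\lesssim\ell\varepsilon^2/\sigma$.*

**Proof.** Choose $\omega$ and a unit $b$ with $|(A^T+i\omega-\sigma)b|\le\varepsilon$. Put $p\equiv b_1$ if $|\omega||b_2|\le\varepsilon$, and $p=\operatorname{Re}(e^{i\omega t}b)$ otherwise. We use (9) with $\psi=e^{-\sigma t}p$, for which $|\xi|\le2\varepsilon e^{-\sigma t}$. We claim that
$$\int_0^t\frac{d\tau}{|p|}\lesssim\ell t,\qquad\int_0^ta\,d\tau\ge-3\varepsilon t-O(1). \tag{11}$$

This is clear for constant $p$. In the other case,
$$|p|^2=|b_1|^2\cos^2\omega t+|b_2|^2\sin^2\omega t,\qquad\frac1{|b_2|}<\frac{|\omega|}\varepsilon\le1+\frac{\|A\|}\mu .$$
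The mean of $1/|p|$ is $O(\log(2/|b_2|))=O(\ell)$. Since $1/|p|$ increases on the first quarter turn, the first estimate in (11) follows.

The means of $\cos^2\omega t/|p|^2$ and $\sin^2\omega t/|p|^2$ are $1/(|b_j|(|b_1|+|b_2|))$ for $j=1,2$, and the mixed term has mean zero. Hence $|\bar a|\le2\varepsilon$. Over an incomplete period,
$$\int|a|\lesssim\frac{\varepsilon}{|\omega|}\log\frac2{|b_2|}\lesssim1 .$$
This proves (11).

By (11), $e^{-\int_0^ta}\psi(t)$ is bounded. If $x\to0$, integration of (9) therefore gives
$$\langle b_1,x(0)\rangle\lesssim\varepsilon^2\int_0^\infty\frac{e^{-\sigma t/2}}{|p|}\,dt\lesssim\frac{\ell\varepsilon^2}\sigma .$$
Take $x(0)$ to be a positive multiple of $b_1$. ∎

**Lemma 9.** $\rho^{\mathbb R}_{\rm L}(A)\lesssim\ell\mu$.

**Proof.** Let $M$ be the constant from Lemma 4. By Lemma 8 we may assume
$$r(100\varepsilon)>5\varepsilon\qquad\text{for }\varepsilon\in\{\mu,M^2\mu\}. \tag{12}$$
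This condition is the same for $A$ and $A^T$. By Lemma 5 it thus suffices to construct, under (12), a real $O(\mu)$-orbit of $A$.

*Step 1: fast ellipses are not thin.* Let $\varepsilon$ be as in (12), $|b|=1$, $|(A-i\omega)b|\le\varepsilon$ and $\omega\ge100\varepsilon$. We claim that $|b_2|>1/100$. Otherwise put $s=100\varepsilon+i\omega$ and $x=b_1+(s/\omega)b_2$. Then $|x|\ge0.99$ and
$$|(A-s)x|\le|\omega+s^2/\omega|\,|b_2|+\sqrt3\,\varepsilon\le(\sqrt5+\sqrt3)\varepsilon,$$
contradicting (12).

We now return to the proof of Lemma 4. By conjugation we may assume $\omega_j\ge0$.

*Step 2: the case $\beta_1>M^2\mu$.* Let $p_0=\operatorname{Re}x_0$ if $\omega_0<100\mu$, and $p_0=\operatorname{Re}(e^{i\omega_0t}x_0)$ otherwise. Let $p_1=\operatorname{Re}(e^{i\omega_1t}x_1)$, with the phase of $x_1$ now chosen so that $|E\operatorname{Re}x_1|^2\ge\beta_1^2/2$. Since $E$ and $\mathcal R$ are real, these curves lie in $\ker\mathcal R$. They satisfy (8) by Step 1. The construction of Lemma 4 then gives a real orbit.

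*Step 3: the case $\beta_1\le\varepsilon:=M^2\mu$.* Write $b=x_1$ and $\omega=\omega_1$. If $\omega\le400\pi\varepsilon$, one of the unit vectors $b_1\pm b_2$ has $f\ge0$ and is a constant $O(\varepsilon)$-orbit.

Otherwise let $p(\theta)=\operatorname{Re}(e^{i\theta}b)$, so that $|p|>1/100$ by Step 1. With $D=|b_1|^2-|b_2|^2$ we have $|p|^2=(1+D\cos2\theta)/2$. Since $|Ap-\omega\partial_\theta p|\le\varepsilon$,
$$f:=f(p)=\omega\,\partial_\theta\log|p|+f_1,\qquad|f_1|\le100\varepsilon .$$
Both $f|p|^2$ and $f_1|p|^2$ have mean $f(b)/2\ge0$, and $\bar f=\bar f_1$. Hence
$$\bar f\ge-D\min(\overline{|f|},100\varepsilon).$$
The mean of $|\partial_\theta\log|p||$ is at least $D/\pi$, so $D\le\pi(\overline{|f|}+100\varepsilon)/\omega$. Together these give
$$\bar f\ge-\tau\,\overline{|f|},\qquad\tau:=200\pi\varepsilon/\omega\le1/2 .$$
Traverse the ellipse with $dt=(1+\tau\operatorname{sign}f)\,d\theta/\omega$. Then $\int f\,dt\ge0$ over each turn, and $|\dot\theta-\omega|\le2\tau\omega=O(\varepsilon)$. This is a real $O(\varepsilon)$-orbit. ∎

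**Proof of Theorem 2(b).** The lower bound follows from Proposition 1. For the upper bound let $\sigma>\mu$, so that $r(\sigma)\ge\mu$ by Lemma 2. Then
$$\rho_{\rm L}^{\mathbb R}(A)\lesssim\ell\,r(\sigma)^2/\sigma,$$
by Lemma 8 if $\sigma\ge6r(\sigma)$, and by Lemma 9 otherwise. Lemma 7, applied to the resolvent of $A-\mu I$, now gives
$$\|P_\mu\|\le72n\sup_{\sigma>\mu}\frac{\sigma-\mu}{r(\sigma)^2}\lesssim\frac{n\,\ell}{\rho_{\rm L}^{\mathbb R}(A)}. \qquad ∎$$
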